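# How much can admissible errors accelerate the inexact proximal generalized ADMM?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact proximal generalized ADMM of Adona, Gonçalves and Melo accepts any approximate solution of its first subproblem that passes a relative error test with tolerances $\tau_1,\tau_2$. We ask how fast the method becomes when this freedom is used as well as possible, and answer the question up to constant factors for convex problems with a saddle point. Let $D$ be the ratio of the initial distance to the required pointwise residual. For fixed constraint matrices satisfying a mild nondegeneracy condition, and for large $D$, the best admissible run needs $\Theta(D+\nu D^2)$ outer iterations in the worst case, uniformly in $\tau_2$. Here $\nu=\min\{1,\chi_*(1-\tau_2)\}$ for an explicit constant $\chi_*$ of the data, and $\nu=1$ if $\chi_*$ is infinite. Thus, exactly when $\chi_*$ is finite, well-directed errors lower the complexity from order $D^2$ to order $D$ as $\tau_2$ approaches one. The upper bound is attained by an explicit rule. If $\chi_*$ is finite, $\tau_2\ge1/2$, and an error bound holds with an unknown constant $\kappa$, the same rule needs $\mathcal O((\kappa+(1-\tau_2)\kappa^2)\log D)$ iterations without restarts. Scalar examples show that no choice of errors improves this order.

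2000 Mathematics Subject Classification: 47H05, 90C25, 90C60, 65K10.

Key words: generalized ADMM, relative error criterion, acceleration, pointwise iteration-complexity, lower bounds.

## 1 Introduction

Consider the problem

$$\min\{f(x)+g(y): Ax+By=b\},\tag{1}$$

where $f$ and $g$ are closed proper convex functions on $\mathbb R^n$ and $\mathbb R^p$, and $b\in\mathbb R^m$. Minimizing $f(x)+g(Qx)$ is the case $A=-Q$, $B=I$, $b=0$.

For problems whose $x$-subproblem is expensive, Adona, Gonçalves and Melo [1] introduced an inexact form of the generalized alternating direction method of multipliers ($\mathcal G$-ADMM) of Eckstein and Bertsekas [6]. Its parameters are $\beta>0$, $\tau_1,\tau_2\in[0,1)$, $\alpha\in(0,2-\tau_1)$ and a symmetric matrix $H\succeq0$. Iteration $k$ selects any pair $(\tilde x_k,v_k)$ with

$$v_k\in\partial f(\tilde x_k)-A^*\tilde\gamma_k,\qquad \tilde\gamma_k=\gamma_{k-1}-\beta(A\tilde x_k+By_{k-1}-b),\tag{2}$$

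$$\|\tilde x_k-x_{k-1}+\beta v_k\|^2\le\tau_1\|\tilde\gamma_k-\gamma_{k-1}\|^2+\tau_2\|\tilde x_k-x_{k-1}\|^2,\tag{3}$$

and then sets

$$y_k\in\arg\min_y\Big\{g(y)-\langle\gamma_{k-1},By\rangle+\tfrac\beta2\|\alpha(A\tilde x_k+By_{k-1}-b)+B(y-y_{k-1})\|^2+\tfrac12\|y-y_{k-1}\|_H^2\Big\},\tag{4}$$

$$x_k=x_{k-1}-\beta v_k,\qquad \gamma_k=\gamma_{k-1}-\beta\big[\alpha(A\tilde x_k+By_{k-1}-b)+B(y_k-y_{k-1})\big].\tag{5}$$

We call any sequence satisfying (2)–(5) a *run*, and we also allow the limiting value $\tau_2=1$. Write $z_k=(x_k,y_k,\gamma_k)$ and $\tilde z_k=(\tilde x_k,y_k,\tilde\gamma_k)$. As in [1], let

$$M=\begin{bmatrix}\frac1\beta I&0&0\\0&H+\frac\beta\alpha B^*B&\frac{1-\alpha}\alpha B^*\\0&\frac{1-\alpha}\alpha B&\frac1{\alpha\beta}I\end{bmatrix},\qquad T(x,y,\gamma)=\begin{bmatrix}\partial f(x)-A^*\gamma\\ \partial g(y)-B^*\gamma\\ Ax+By-b\end{bmatrix}.\tag{6}$$

Every run satisfies

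$$r_k:=M(z_{k-1}-z_k)\in T(\tilde z_k).\tag{7}$$

We measure this residual by $R_k:=\|z_k-z_{k-1}\|_M$, which is equivalent to $\|r_k\|$ with constants depending only on $M$. Put

$$\Omega^*=T^{-1}(0),\qquad d_k=\operatorname{dist}_M(z_k,\Omega^*),\qquad N_\rho=\min\{k\ge1:R_k\le\rho\},$$

and let $D$ denote an upper bound on $d_0/\rho$.

The analysis in [1] gives $N_\rho=\mathcal O(D^2)$ for every run, with a constant that grows at least like $1/(1-\tau_2)$. Yet the experiments there use $\tau_2=1-10^{-8}$. With that value, (3) accepts pairs very far from the exact proximal solution. This raises the question studied here:

*Is the exact solution the best pair that passes the test (3)? If not, how much faster is the best run?*

The answer is governed by the least number $\chi_*\ge1$ such that

$$\|(x,y,0)\|_M^2\le\chi_*\,\|(x,0,0)\|_M^2\qquad\text{whenever }Ax+By=0,\tag{8}$$

with $\chi_*=\infty$ if no such number exists. It is finite if and only if $\ker B\subseteq\ker H$. Set

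$$\nu=\min\{1,\chi_*(1-\tau_2)\}\ \text{ if }\chi_*<\infty,\qquad \nu=1\ \text{ if }\chi_*=\infty.\tag{9}$$

For problems with $\Omega^*\neq\emptyset$ and solvable subproblems (4), we prove the following.

- For fixed nondegenerate matrices (Assumption 3) and large $D$, the worst-case length of the best run is $\Theta(D+\nu D^2)$. The asymptotic coefficient of $D^2$ equals $\nu$ up to factors depending only on $\alpha$ and $\tau_1$.
- If $\chi_*<\infty$ and $\tau_2\ge1/2$, an explicit rule needs $\mathcal O(1+D+(1-\tau_2)D^2)$ iterations. A simpler rule gives $R_k=\mathcal O(d_0/k)$ for every $k$ when $\tau_2=1$.
- Under the same conditions and an error bound with constant $\kappa$, the first rule needs $\mathcal O((\kappa+(1-\tau_2)\kappa^2)\log(2+D))$ iterations, without knowing $\kappa$. Scalar instances show that this order is optimal among all runs.

In the experiments of [1], $\chi_*=1+1/\alpha\le2$. The known bound therefore multiplies $D^2$ by a factor of order $10^8$, whereas the best run multiplies it by a factor of order $10^{-8}$. In contrast, the linearizing choice $H=\xi I-\beta B^*B$ gives $\chi_*=\infty$ when $B$ is not injective, and then no choice of errors improves the order $D^2$.

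**Previous related works.** The test (3) descends from the hybrid proximal extragradient (HPE) method [15], whose pointwise complexity for bounded stepsizes is $\mathcal O(\rho^{-2})$ [12]. Other relative-error ADMMs appear in [2, 7]. These works show that errors do not destroy convergence. We know of no earlier upper or lower bound for the *best* admissible errors.

The exact ADMM does need order $\rho^{-2}$ iterations, as examples with nearly parallel lines show [4, 5]. We use that geometry, but must control all runs simultaneously. Faster rates are known for modified iterations. Regularization gives $\mathcal O(\rho^{-1}\log\rho^{-1})$ [8]. Halpern-type schemes give $\mathcal O(\rho^{-1})$ [11, 16], an order that is optimal in the oracle model of [4]. Yang et al. [17] retain it under absolute errors satisfying weighted summability conditions. Under error bounds, accelerated linear rates are usually obtained by restarting [3, 13]. Our upper bounds reach these orders within the scheme (2)–(5) itself, with relative errors, Fejér monotone iterates and no restarts. Our lower bounds identify the tolerance needed to do so.

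Three ingredients are borrowed. A proximal term centered at a moving average was used by Zhang and Luo [18] to stabilize a nonconvex ADMM. The comparison of consecutive residuals follows He and Yuan [9]. Tracking the Lagrangian along the iterates is common in nonconvex ADMM analysis [10].

**Organization of the paper.** Section 2 gives the selection rule and its complexity. Section 3 proves the lower bounds, first for general problems and then under an error bound. Section 4 concludes. The appendix proves two propositions stated in Section 2.

## 2 An accelerated run of the inexact proximal $\mathcal G$-ADMM

Throughout, $\eta:=1-\tau_2$ and $\bar K:=1/\eta\in[1,\infty]$.

---

**Algorithm 1** (Inexact proximal $\mathcal G$-ADMM with directed errors)

**Input:** $z_0$, the parameters of (2)–(5) with $\tau_2\in[1/2,1]$, a slope $\delta>0$, and one of the rules (L), (A) below. Set $K_1=2$.

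**for** $k=1,2,\dots$ **do**

1. Find $(\tilde x_k,v_k)$ satisfying (2) and
$$\|\tilde x_k-x_{k-1}+K_k\beta v_k\|^2\le\frac{\alpha\delta^2}{2}\big(\tau_1\|\tilde\gamma_k-\gamma_{k-1}\|^2+\|\beta v_k\|^2\big).\tag{10}$$
2. Compute $y_k,x_k,\gamma_k$ by (4) and (5).
3. Update $K_k$ by the chosen rule.
   - **(L)** Set $K_{k+1}=\min\{K_k+\delta,\bar K\}$.
   - **(A)** Let $\pi_1=R_1^2$. If $R_k^2\le\pi_k$ (a *success*), set $K_{k+1}=K_k$ and $\pi_{k+1}=(1-\delta/K_k)\pi_k$. Otherwise (a *failure*), set $K_{k+1}=\min\{K_k+\delta,\bar K\}$ and $\pi_{k+1}=\pi_k$.

---

Step 1 can always be carried out. Indeed, the left side of (10) can be made zero by taking for $\tilde x_k$ the minimizer of

$$f(x)-\langle\gamma_{k-1},Ax\rangle+\frac\beta2\|Ax+By_{k-1}-b\|^2+\frac1{2\beta K_k}\|x-x_{k-1}\|^2 .$$

So the inner solver aims at a subproblem whose proximal term is $K_k$ times weaker than the one in [1]. At that minimizer, (5) reads $x_k=x_{k-1}+(\tilde x_k-x_{k-1})/K_k$, and the extragradient variable becomes a moving average.

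We use two assumptions in this section.

**Assumption 1.** $\Omega^*\ne\emptyset$, and the subproblems (4) have solutions.

**Assumption 2.** There are $\chi\ge1$ and $\lambda\ge0$ such that, for all $(x,y)$,

$$\|(x,y,0)\|_M\le\sqrt{\chi/\beta}\,\|x\|+\lambda\sqrt\beta\,\|Ax+By\|.\tag{11}$$

The slope in Algorithm 1 is fixed from now on as

$$\delta:=\frac1{100\Lambda},\qquad \Lambda:=\chi+\frac{\lambda^2+1/\alpha}{2-\alpha}\ \ge 2.\tag{12}$$

**Remark 2.1.** i) If $\ker B\subseteq\ker H$, then $H\preceq h\beta B^*B$ for some $h\ge0$. The triangle inequality then gives (11) with $\lambda^2=h+1/\alpha$ and $\chi=1+\lambda^2\beta^2\|A\|^2$, so $\chi_*<\infty$. If $\ker B\not\subseteq\ker H$, taking $x=0$ in (8) gives $\chi_*=\infty$.

ii) If $\chi_*<\infty$, then (11) holds with $\chi=\chi_*$ and some $\lambda$. This is because $(x,y)$ lies within a constant times $\|Ax+By\|$ of $\ker[A\ B]$.

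iii) Multiplying $f,g,A,B,b,H$ and $v_k$ by $\beta$ turns a run into one with penalty $1$ and the same $z_k,\tilde z_k$. It multiplies $M$ by $\beta$ and preserves (8), (10) and (11). We therefore take $\beta=1$ in the two propositions below and in all proofs.

For $\beta=1$, define

$$(w_k,t_k,q_k):=\tilde z_k-z_{k-1},\qquad \hat R_k^2:=R_k^2-\|v_k\|^2,\qquad S_j:=\sum_{k\ge j}R_k^2 .\tag{13}$$

Both propositions are proved in Appendix A. The first concerns arbitrary runs.

**Proposition 2.2.** *Under Assumption 1, every run has the following properties.*

*a) For each $z^*\in\Omega^*$, the sequence $\|z_k-z^*\|_M$ is nonincreasing. Moreover, $R_k\le2d_{k-1}$ and*
$$\sum_{k\ge1}\big(\eta\|w_k\|^2+\hat R_k^2\big)\le\frac{10\,d_0^2}{2-\alpha-\tau_1}.$$

*b) For all $k\geq1$, $\|(0,t_k,q_k)\|_M\le(1+1/\alpha)\hat R_k$ and $\eta\|w_k\|\le(2+1/\alpha)R_k$.*

**Proposition 2.3.** *Under Assumptions 1 and 2, Algorithm 1 with either rule generates a run, and for all $k\ge1$:*

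*a) $\|w_k\|\le(K_k+1)R_k$ and $S_1\le10d_0^2/(2-\alpha)$;*

*b) $R_k^2\ge(1-\delta/K_{k+1})R_{k+1}^2$;*

*c)* $\displaystyle S_k\le\frac{K_kR_k^2}{4\delta}+\frac{25\chi\,d_{k-1}^2}{K_k}$.

Part (c) is the main estimate. We use it through the following consequence.

**Lemma 2.4.** *In the setting of Proposition 2.3, for all $k\ge1$,*

$$K_{k+1}S_{k+1}\le\max\{K_kS_k,\ 50\chi d_{k-1}^2\},\tag{14}$$

$$K_kS_k\le\vartheta d_0^2,\qquad\text{where }\vartheta:=\frac{100\chi}{2-\alpha}.\tag{15}$$

*Proof.* If $K_kS_k\le40\chi d_{k-1}^2$, then (14) follows from $K_{k+1}\le\frac54K_k$. Otherwise the last term in Proposition 2.3(c) is at most $\frac58S_k$, so $R_k^2\ge\delta S_k/K_k$. Hence
$$K_{k+1}S_{k+1}\le(K_k+\delta)(1-\delta/K_k)S_k\le K_kS_k .$$
Inequality (15) follows by induction, using Proposition 2.3(a) and $d_k\le d_0$. □

We now state the upper bounds.

**Theorem 2.5.** *Under Assumptions 1 and 2, Algorithm 1 with rule (L) satisfies*

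$$R_k\le\sqrt{\frac{8\vartheta}{\delta}}\;\frac{d_0}{k}$$

*whenever $2+\delta(k-1)\le\bar K$. If $\tau_2=1$, this holds for all $k\ge1$.*

*Proof.* For $i\le k$ we have $K_i=2+\delta(i-1)$. Proposition 2.3(b) then says that $R_i^2/K_i$ is nonincreasing on this range. Let $j=\lceil k/2\rceil$, so that $K_j\ge K_k/2\ge\delta k/2$. Each of the at least $k/2$ indices $i\in[j,k]$ has $R_i^2\ge R_k^2/2$. By (15),
$$\frac{kR_k^2}{4}\le S_j\le\frac{2\vartheta d_0^2}{\delta k}.\qquad\square$$

**Theorem 2.6.** *Let Assumptions 1 and 2 hold, and let $d_0\le D\rho$. There is a constant $C$, depending only on $(\alpha,\chi,\lambda)$, such that Algorithm 1 with rule (A) has the following properties.*

*a)* $\displaystyle N_\rho\le1+\frac{100\chi}{2-\alpha}(1-\tau_2)D^2+CD$.

*b) If, for some $\kappa\ge1$,*

$$\operatorname{dist}_M(\tilde z_k,\Omega^*)\le\kappa R_k\qquad\forall k\ge1,\tag{16}$$

*then $N_\rho\le C\big(\kappa+(1-\tau_2)\kappa^2\big)\log(2+D)$.*

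*Proof.* The value of $C$ may change from line to line. Suppose that $R_k>\rho$ for $k=1,\dots,N$, where $N\ge1$. Iteration 1 is a success. Considering the last success up to $N$, we obtain
$$\rho^2/2\le\pi_{N+1}\le\pi_1\le4d_0^2 .$$
Also, if iteration $k$ is the $i$-th failure, then $K_k\ge\min\{i\delta,\bar K\}$.

(a) Put $\hat K=\min\{D,\bar K\}$. By (15), the number of $k\le N$ with $K_k\ge\hat K$ is at most
$$\vartheta D^2/\hat K\le\vartheta(D+\eta D^2).$$
At most $D/\delta$ failures have $K_k<\hat K$. It remains to count the successes.

We claim that $K_k^2\pi_k\le Cd_0^2$. This is clear if $K_k\le4$. Otherwise, let $j$ be the first index with $K_j\ge K_k/2$. Then $K_j\le3K_k/4$, so at least $K_k/(4\delta)$ of the iterations $j,\dots,k-1$ are failures. Each has squared residual larger than $\pi_k$. Thus
$$\frac{K_k\pi_k}{4\delta}\le S_j\le\frac{2\vartheta d_0^2}{K_k},$$
which proves the claim.

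Consequently, each success increases $\pi_k^{-1/2}$ by at least $\delta/(2K_k\sqrt{\pi_k})\ge1/(Cd_0)$. Since $\pi_{N+1}^{-1/2}\le\sqrt2/\rho$, there are at most $CD$ successes.

(b) We may enlarge $\kappa$ so that $\kappa\ge2+1/\alpha$. Propositions 2.2(b) and 2.3(a), together with (16), give $d_{k-1}\le(K_k+2\kappa)R_k$. Since $25\chi\le1/(4\delta)$, Proposition 2.3(c) yields

$$S_k\le\frac{K_k^2+(K_k+2\kappa)^2}{4\delta K_k}\,R_k^2.\tag{17}$$

We first show that $K_k\le C\kappa$ for all $k$. Let $j$ be the first index with $K_j\ge3\kappa$; if there is none, the assertion holds. Since $K_1<3\kappa$, there is a last success $i<j$. For this index,
$$R_i^2\le\pi_i\le2\pi_j,\qquad d_{i-1}\le5\kappa R_i,\qquad K_iS_i\le C\kappa^2R_i^2,$$
where the last inequality is (17). Iterating (14) gives $K_jS_j\le C\kappa^2\pi_j$, and hence $S_j/\pi_j\le C\kappa$.

For $k\ge j$, (17) implies $S_{k+1}\le(1-\delta/K_k)S_k$. So a success does not increase $S_k/\pi_k$, while a failure decreases it by more than one. At most $C\kappa$ failures can therefore occur from $j$ on, and $K_k\le C\kappa$ for all $k$.

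It follows that the first $N$ iterations contain at most $C\kappa\log(\pi_1/\pi_{N+1})$ successes and at most $C\kappa$ failures with $K_k<\bar K$. At an iteration with $K_k=\bar K$, (17) gives $S_k\le C(\kappa+\eta\kappa^2)R_k^2$. Because $\rho^2<S_k\le Cd_0^2$ for $k\le N$, there are at most $C(\kappa+\eta\kappa^2)\log(2+D)$ such iterations. Adding the three counts proves (b). □

**Remark 2.7.** Rule (A) uses none of $d_0,\rho,\kappa$. Condition (16) holds for some $\kappa$ when $f$ and $g$ are piecewise linear-quadratic, as in the LASSO. Indeed, $T$ is then polyhedral, so by [14] there are $\epsilon,\kappa'>0$ with $\operatorname{dist}(z,\Omega^*)\le\kappa'\|r\|$ whenever $r\in T(z)$ and $\|r\|\le\epsilon$. Only finitely many $r_k$ have norm above $\epsilon$.

## 3 Lower bounds for all runs

The bounds below apply even when the errors are chosen with full knowledge of the problem. An *instance* is a choice of $(f,g,b,z_0)$ satisfying Assumption 1. We write $\iota_X$ for the indicator function of $X$.

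### 3.1 General convex problems

**Assumption 3.** $A\ne0$, $B\ne0$, $\operatorname{rank}[A\ B]\ge2$, and $Ax+By=0$ has a solution with $x\ne0$.

This holds for every composite problem with $Q\ne0$ and $m\ge2$.

**Theorem 3.1.** *Under Assumption 3, there are $c=c(\alpha,\tau_1)>0$ and $D_0=D_0(A,B,H,\alpha,\beta)\ge1$ such that the following hold for all $\tau_2\in[0,1]$ and $\rho>0$.*

*a) If $D\ge D_0$, there is an instance with $d_0\le D\rho$ on which every run has $N_\rho>D/4$.*

*b) If $\nu D\ge D_0$, there is an instance with $d_0\le D\rho$ on which every run has $N_\rho>c\nu D^2$.*

*Proof.* Take $b=0$ and put $d=D\rho$.

(a) Choose $\bar y$ with $\|B\bar y\|=1$, and set $\omega=2\rho/\sqrt\alpha$ and $\sigma=\sqrt\alpha\,d/2$. Let $f=\iota_{\{0\}}$. Let $g(s\bar y)=\sigma|s-\omega|$ for $s\in\mathbb R$, with $g=\infty$ off this line. Then $(0,0,-\sigma B\bar y)\in\Omega^*$. For $z_0=(0,\omega\bar y,0)$ and large $D$,
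$$d_0\le\omega\|(0,\bar y,0)\|_M+d/2\le d .$$
Every run has $\tilde x_k=0$, and (4) has a unique solution. Its optimality condition is $B^*\gamma_k-Ht_k\in\partial g(y_k)$. By induction, $y_k=\omega\bar y$ and $\gamma_k=-k\alpha\omega B\bar y$ as long as $k\alpha\omega\le\sigma$, that is, for $k\le D/4$. For these indices, $R_k\ge\sqrt\alpha\,\omega>\rho$.

(b) We construct a slow rotation with a small $x$-component and show that no run can damp it quickly.

*Step 1: the instance.* For small $s\ge0$, define subspaces $X_s\subseteq\mathbb R^n$ and $Y_s\subseteq\mathbb R^p$ as follows. When $\chi_*<\infty$, let $(\bar x,\bar y)\in\ker[A\ B]$, with $\bar x\ne0$, attain equality in (8).

1. If $\chi_*=\infty$, take $\bar y\in\ker B\setminus\ker H$ and $y'$ with $By'\ne0$. Set $X_s=\{0\}$ and $Y_s=\mathbb R(\bar y+sy')$.
2. If $\chi_*<\infty$ and $A\bar x=0$, then $B\bar y=0$ and $H\bar y=0$, so $\chi_*=1$. Take $x'$ with $Ax'\ne0$. Set $X_s=\mathbb R(\bar x+sx')$ and $Y_s=\{0\}$.
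3. If $\chi_*<\infty$ and $A\bar x\ne0$, use the rank condition to choose $x',y'$, one of them zero, with $Ax'+By'\notin\mathbb RA\bar x$. Set $X_s=\mathbb R(\bar x+sx')$ and $Y_s=\mathbb R(\bar y+sy')$.

In each case, $M$ is positive definite on $Z_s=X_s\times Y_s\times\mathbb R^m$. Moreover, $\dim(AX_s+BY_s)$ is larger by one for $s>0$ than for $s=0$.

Let $J(x,y,\gamma)=(-A^*\gamma,-B^*\gamma,Ax+By)$. Define $G_s:Z_s\to Z_s$ by $\langle MG_sz,z'\rangle=\langle Jz,z'\rangle$ for $z,z'\in Z_s$. This operator is skew-adjoint for the $M$-inner product and has rank $2\dim(AX_s+BY_s)$. Its matrix in the bases just given is continuous in $s$. Hence it has an eigenvalue $\mathrm i\omega(s)$, where $\omega$ is continuous, $\omega(0)=0$, and $\omega(s)>0$ for $s>0$.

Let $\phi=(\phi_x,\phi_y,\phi_\gamma)$ be a corresponding complex eigenvector with $\|\phi\|_M=1$. We claim that, for small $s$,

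$$\|\phi_x\|^2\le2/\chi_*.\tag{18}$$

This is immediate in cases 1 and 2. In case 3, any limit point $(x,y,\gamma)$ of these eigenvectors as $s\to0$ lies in the complexified kernel of $G_0$. Thus $(x,y)$ is a multiple of $(\bar x,\bar y)$, and $\gamma\perp B\bar y$. It follows that $\chi_*\|x\|^2=\|(x,y,0)\|_M^2\le1$, which proves (18).

For large $D$, choose a small $s$ with $\omega:=\omega(s)=5/D$. Take $f=\iota_{X_s}$ and $g=\iota_{Y_s}$, and define the complex linear functional $\zeta(z)=z^\top M\phi$. A suitable multiple $z_0$ of $\operatorname{Re}\phi$ or $\operatorname{Im}\phi$ has $\|z_0\|_M=d$ and $|\zeta(z_0)|\ge d/\sqrt2$. Since $0\in\Omega^*$, we have $d_0\le d$.

*Step 2: an arbitrary run.* Here (7) means that $\tilde z_k\in Z_s$ and $r_k-J\tilde z_k\perp Z_s$. Hence $r_k^\top\phi=-\tilde z_k^\top J\phi=-\mathrm i\omega\zeta(\tilde z_k)$. With $\zeta_k=\zeta(z_k)$ and $\epsilon_k=\zeta(\tilde z_k-z_{k-1})$, this reads

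$$\zeta_k=\zeta_{k-1}+\mathrm i\omega(\zeta_{k-1}+\epsilon_k).\tag{19}$$

Proposition 2.2(b) gives $|\epsilon_k|\le\|\phi_x\|\|w_k\|+(1+1/\alpha)\hat R_k$. The first term vanishes if $\chi_*=\infty$, and otherwise $1/\eta\le\chi_*/\nu$. So (18) and Proposition 2.2 yield

$$\sum_{k\ge1}|\epsilon_k|^2\le\frac{C_1d^2}{\nu},\qquad |\epsilon_k|\le\frac{C_2R_k}{\nu},$$

with $C_1=C_1(\alpha,\tau_1)$ and $C_2=C_2(\alpha,\chi_*)$.

By (19), $|\zeta_k|\ge|\zeta_{k-1}|-\omega|\epsilon_k|$. The Cauchy–Schwarz inequality now gives

$$|\zeta_{k-1}|\ge\frac d{\sqrt2}-\omega d\sqrt{\frac{C_1k}{\nu}}\ge\frac d2\qquad\text{for }k\le\frac{\nu D^2}{625\,C_1}.$$

Choose $D_0\ge5C_2$, so that $\omega|\epsilon_k|\le R_k$. For the same indices, (19) implies
$$R_k\ge|\zeta_k-\zeta_{k-1}|\ge\omega d/2-R_k .$$
Therefore $R_k\ge\omega d/4>\rho$. □

Fix the matrices and parameters. Let $\mathcal N(D)$ be the supremum, over all $\rho>0$ and all instances with $d_0\le D\rho$, of the smallest $N_\rho$ achieved by a run. The next result answers the question of the introduction.

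**Corollary 3.2.** *Under Assumption 3,*
$$\mathcal N(D)=\Theta(D+\nu D^2)\qquad\text{for }D\ge D_0,$$
*with constants independent of $\tau_2\in[0,1]$. Moreover,*

$$c(\alpha,\tau_1)\,\nu\le\liminf_{D\to\infty}\frac{\mathcal N(D)}{D^2}\le\limsup_{D\to\infty}\frac{\mathcal N(D)}{D^2}\le\frac{100\,\nu}{2-\alpha}.$$

*Proof.* For the lower bounds, use Theorem 3.1(a) when $\nu D<D_0$ and Theorem 3.1(b) otherwise.

If $\nu<1/2$, then $\chi_*<\infty$ and $\tau_2>1/2$. The upper bounds follow from Theorem 2.6(a) with $\chi=\chi_*$. If $\nu\ge1/2$, use exact solves, for which $w_k=-v_k$. Proposition 2.2(a), applied with zero tolerances, gives $N_\rho\le1+10D^2/(2-\alpha)$. □

### 3.2 Problems with an error bound

**Theorem 3.3.** *Let $n=p=m=1$, $\beta=B=1$ and $H=0$. For every $\tau_2\in[0,1]$ and $\kappa\ge8/\alpha$, there are $A\in[-1,1]$ and an instance with $d_0>0$ on which every run satisfies (16) and*

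$$R_k\ge\frac{d_0}{2\kappa}\exp\Big(-\frac{Ck}{\kappa+(1-\tau_2)\kappa^2}\Big)\qquad\forall k\ge1,$$

*where $C$ depends only on $\alpha$.*

*Proof.* Put $b=0$ and $C_3=3+2/\alpha$. In both cases below, $\Omega^*=\{0\}$.

Suppose first that $\eta\kappa\ge4C_3$. Take $A=1/(\kappa\sqrt\alpha)$, $f=0$, $g=\iota_{\{0\}}$ and $z_0=(1,0,0)$. Then $y_k=0$, $v_k=-A\tilde\gamma_k$ and $q_k=-A\tilde x_k$. Hence
$$\kappa R_k=\|\tilde z_k\|_M,\qquad\langle r_k,\tilde z_k\rangle=0 .$$
By Proposition 2.2(b), $\|\tilde z_k-z_{k-1}\|_M\le C_3R_k/\eta\le\kappa R_k/4$. Thus $\frac45d_{k-1}\le\kappa R_k\le\frac43d_{k-1}$, and

$$d_{k-1}^2-d_k^2\le2\langle r_k,z_{k-1}-\tilde z_k\rangle\le\frac{2C_3R_k^2}{\eta}\le\frac{4C_3}{\eta\kappa^2}\,d_{k-1}^2 .$$

The last coefficient is at most $1/4$, so $d_k\ge d_0\exp(-4C_3k/(\eta\kappa^2))$. The claim follows because $\kappa+\eta\kappa^2\le2\eta\kappa^2$.

Suppose next that $\eta\kappa<4C_3$, and put $\omega=2/(\alpha\kappa)\le1/4$. Take $A=-1$, $f=\iota_{\{0\}}$, $g(y)=y^2/(2\omega)$ and $z_0=(0,\omega,1)$. Every run has

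$$\gamma_k=\Big(1-\frac{\alpha\omega}{1+\omega}\Big)^k,\qquad \tilde z_k=\big(0,\ \omega\gamma_k,\ (1-\omega)\gamma_{k-1}\big).\tag{20}$$

By (23) below, $R_k\ge\sqrt\alpha\,\omega\gamma_k$. Hence $\|\tilde z_k\|_M\le2\gamma_k/\sqrt\alpha\le\kappa R_k$. Since $d_0\le2/\sqrt\alpha$, we also get $R_k\ge(d_0/\kappa)e^{-4\omega k}$. The claim follows because $\kappa+\eta\kappa^2\le(1+4C_3)\kappa$. □

**Remark 3.4.** i) The lower bounds also hold for finite-valued $f$ and $g$, as assumed in [1]. Replace each constraint to a subspace $X$ by $L\operatorname{dist}(\cdot,X)$, extending the finite part of $g$ in Theorem 3.1(a) as a Lipschitz convex function. For large $L$, the displayed solutions remain solutions. Proposition 2.2(a) and (22) then bound the subgradients used by any run independently of $L$. So, for large $L$, all $\tilde x_k$ and $y_k$ stay in their subspaces, and every run is a run of the original instance.

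ii) The acceleration needs convexity, and monotonicity of $T$ alone does not suffice. In the last example, identify $\mathbb R^2$ with $\mathbb C$ and replace $\omega$ by $\mathrm i\omega$, so that $\partial g$ is replaced by a skew linear operator. Formula (20) persists and gives $|\gamma_k|^2\ge(1+\omega^2)^{-k}$. With $\omega$ of order $1/D$, every run then needs order $D^2$ iterations, even for $\tau_2=1$.

## 4 Conclusions

The error test of the inexact proximal $\mathcal G$-ADMM can admit runs that are much faster than the exact one. For nondegenerate data, the best run has worst-case pointwise complexity $\Theta(D+\nu D^2)$. The order $D$ is available exactly when $\ker B\subseteq\ker H$ and $1-\tau_2=\mathcal O(1/D)$. The tolerance $\tau_1$ affects only the constants.

All bounds count outer iterations. The test (10) is stricter than (3), and its subproblem may be worse conditioned when $A$ is not injective. The constants were not optimized, and we make no claim about running times.

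## A Proofs of Propositions 2.2 and 2.3

Recall that $\beta=1$. Write $\Delta a_k=a_{k+1}-a_k$, and set $u_k:=\tilde\gamma_k-\gamma_k=Bt_k+(1-\alpha)q_k$. From (2), (5) and (6),

$$z_k-z_{k-1}=(-v_k,\ t_k,\ \alpha q_k-Bt_k),\qquad r_k=(v_k,\ -Ht_k-B^*u_k,\ Bt_k-q_k).\tag{21}$$

The optimality condition of (4) is $B^*\gamma_k-Ht_k\in\partial g(y_k)$. Together with (2) and (21), it gives (7). Completing squares in (6) shows that

$$\|(x,y,\gamma)\|_M^2\ge\|x\|^2+\|y\|_H^2+(2-\alpha)\max\{\|By\|^2,\|\gamma\|^2\}.\tag{22}$$

Expanding $R_k^2$ with (21) gives

$$\begin{aligned}\hat R_k^2&=\|t_k\|_H^2+\alpha\|Bt_k-q_k\|^2+(2-\alpha)\|Bt_k\|^2\\&=\|t_k\|_H^2+\alpha\|q_k\|^2-2\langle Bt_k,\gamma_k-\gamma_{k-1}\rangle.\end{aligned}\tag{23}$$

Minimizing the first expression over $Bt_k$, we get

$$\hat R_k^2\ge\tfrac12\alpha(2-\alpha)\|q_k\|^2\ge\tfrac12\alpha\tau_1\|q_k\|^2.\tag{24}$$

As in [1, Lemma A.2(b)], monotonicity of $\partial g$ gives $2\langle Bt_{k+1},\gamma_{k+1}-\gamma_k\rangle\ge\|t_{k+1}\|_H^2-\|t_k\|_H^2$. Hence

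$$\hat R_{k+1}^2\le\|t_k\|_H^2+\alpha\|q_{k+1}\|^2\qquad\forall k\ge1.\tag{25}$$

**Lemma A.1.** *Let $\Phi(w,v,t,q)=\|w\|^2-\|w+v\|^2+\|t\|_H^2+(2-\alpha)\|q\|^2$. For every run, every $z^*\in\Omega^*$ and every $k\ge1$,*

$$\|z_{k-1}-z^*\|_M^2-\|z_k-z^*\|_M^2\ge\Phi(w_k,v_k,t_k,q_k),\tag{26}$$

$$R_k^2-R_{k+1}^2\ge\Phi(\Delta w_k,\Delta v_k,\Delta t_k,\Delta q_k).\tag{27}$$

*Proof.* Suppose that $\tilde z-z^-=(w,t,q)$ and $z^+-z^-=(-v,t,\alpha q-Bt)$. Then $\tilde z-z^+=(w+v,\,0,\,Bt+(1-\alpha)q)$, and (6) gives
$$\|\tilde z-z^-\|_M^2-\|\tilde z-z^+\|_M^2=\Phi(w,v,t,q).$$
Therefore
$$\|z^-\|_M^2-\|z^+\|_M^2=\Phi(w,v,t,q)+2\langle M(z^--z^+),\tilde z\rangle .$$
Apply this with $(z^-,z^+,\tilde z)$ equal to $(z_{k-1}-z^*,z_k-z^*,\tilde z_k-z^*)$, and then to $(\Delta z_{k-1},\Delta z_k,\Delta\tilde z_k)$. In both cases the inner product is nonnegative, by (7) and the monotonicity of $T$. □

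**Proof of Proposition 2.2.** (a) By (3), the right side of (26) is at least
$$\eta\|w_k\|^2+\|t_k\|_H^2+(2-\alpha-\tau_1)\|q_k\|^2 .$$
This gives the monotonicity, and hence $R_k\le2d_{k-1}$. Now sum (26), and use (25) and $\hat R_1\le2d_0$. The series in (a) is at most
$$\Big(4+\frac2{2-\alpha-\tau_1}\Big)d_0^2\le\frac{10\,d_0^2}{2-\alpha-\tau_1}.$$

(b) We have $u_k=(2-\alpha)Bt_k-(1-\alpha)(Bt_k-q_k)$. By (23) and the Cauchy–Schwarz inequality,
$$\|u_k\|^2\le\Big(2-\alpha+\frac{(1-\alpha)^2}{\alpha}\Big)\hat R_k^2=\frac{\hat R_k^2}{\alpha}.$$
The first claim follows from $(0,t_k,q_k)=(0,t_k,\alpha q_k-Bt_k)+(0,0,u_k)$.

Next, (3) and (24) give $\eta\|w_k\|^2\le2\|w_k\|R_k+2R_k^2/\alpha$. This implies the second claim if $\|w_k\|>2R_k$. Otherwise the claim is trivial. □

The next lemma bounds the whole residual in terms of the primal motion. It is the only step that uses convexity beyond the monotonicity of the subdifferentials. For a fixed $j\ge1$, write $[a]^2=\sum_{k\ge j}\|a_k\|^2$.

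**Lemma A.2.** *Let Assumption 1 hold and put $\mu=1/(\alpha(2-\alpha))$. Every run with $S_1<\infty$ satisfies*

$$S_j\le R_j^2+2\sqrt\mu\,(d_{j-1}+R_j)R_j+2[v]^2+\frac5\alpha[\Delta q]^2+5\sum_{k\ge j}\|(\Delta\tilde x_k,t_k,0)\|_M^2.\tag{28}$$

*Proof.* Let $\mathcal L(x,y,\gamma)=f(x)+g(y)-\langle\gamma,Ax+By-b\rangle$, take $z^*\in\Omega^*$, and set $\ell_k=\mathcal L(\tilde z_k)-\mathcal L(z^*)$. This number does not depend on $z^*$.

By (7), the first two components of $r_k$ form a subgradient of $\mathcal L(\cdot,\cdot,\tilde\gamma_k)$ at $(\tilde x_k,y_k)$. Also $\Delta\tilde\gamma_k=q_{k+1}-u_k$. Changing first the primal variables and then the multiplier, we obtain

$$\begin{aligned}\Delta\ell_k&\ge\langle v_k,\Delta\tilde x_k\rangle-\langle Ht_k+B^*u_k,t_{k+1}\rangle+\langle q_{k+1}-Bt_{k+1},\,q_{k+1}-u_k\rangle\\&=\langle v_k,\Delta\tilde x_k\rangle-\langle Ht_k,t_{k+1}\rangle+\alpha\|q_{k+1}\|^2-\langle q_{k+1},s_k\rangle,\end{aligned}$$

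where $s_k=Bt_k+Bt_{k+1}-(1-\alpha)\Delta q_k$. Young's inequality and (25) now give

$$R_{k+1}^2\le2\Delta\ell_k+\|v_k\|^2+\|v_{k+1}\|^2+\|\Delta\tilde x_k\|^2+2\|t_k\|_H^2+\|t_{k+1}\|_H^2+\frac1\alpha\|s_k\|^2.\tag{29}$$

To sum this inequality, we bound $\ell_k$ at both ends. Since $\mathcal L(x^*,y^*,\tilde\gamma_k)=\mathcal L(z^*)$, the subgradient inequality gives
$$\ell_k\le\langle v_k,w_k\rangle+R_k\|(x_{k-1}-x^*,\,y_k-y^*,\,0)\|_M .$$
The first term is at most $\tau_1\|q_k\|^2/2\le R_k^2/\alpha$, by (3) and (24). The seminorm is bounded, by (22) and Proposition 2.2(a). As $R_k\to0$, we conclude that $\limsup_k\ell_k\le0$.

On the other hand, $\mathcal L(\tilde x_j,y_j,\gamma^*)\ge\mathcal L(z^*)$. Hence
$$-\ell_j\le\langle\tilde\gamma_j-\gamma^*,Bt_j-q_j\rangle\le\langle\gamma_{j-1}-\gamma^*+Bt_j,\,Bt_j-q_j\rangle .$$
Using (22) and (23), and taking the infimum over $z^*$, we get $-\ell_j\le\sqrt\mu\,(d_{j-1}+R_j)R_j$.

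Finally, sum (29) over $k\ge j$. Inequality (28) follows from
$$[s]^2\le(2[Bt]+[\Delta q])^2\le5[Bt]^2+5[\Delta q]^2$$
and $\|(x,y,0)\|_M^2=\|x\|^2+\|y\|_H^2+\|By\|^2/\alpha$. □

**Proof of Proposition 2.3.** Both rules give $2\le K_k\le\bar K$ and $0\le\Delta K_k\le\delta$. Put $e_k=w_k+K_kv_k$. By (10) and (24), $\|e_k\|\le\delta R_k$. We use the identity

$$\|w\|^2-\|w+v\|^2=(K-1)\|v\|^2+\frac{\|w\|^2-\|w+Kv\|^2}{K}.\tag{30}$$

Since $1/K_k\ge\eta$ and $\|e_k\|^2\le\tau_1\|q_k\|^2+\|v_k\|^2$, it gives
$$\|w_k\|^2-\|w_k+v_k\|^2\ge\eta\|w_k\|^2-\tau_1\|q_k\|^2 .$$
This is (3), so Algorithm 1 generates a run.

(a) The bound on $w_k$ follows from $w_k=e_k-K_kv_k$. Next,
$$\|w_k\|^2-\|w_k+v_k\|^2=(2K_k-1)\|v_k\|^2-2\langle e_k,v_k\rangle,$$
and (10) implies
$$2\langle e_k,v_k\rangle\le\tfrac12\|v_k\|^2+2\|e_k\|^2\le\|v_k\|^2+\tfrac{2-\alpha}2\|q_k\|^2 .$$
Summing (26) therefore yields, for every $j\ge1$,

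$$\sum_{k\ge j}\Big(K_k\|v_k\|^2+\|t_k\|_H^2+\frac{2-\alpha}2\|q_k\|^2\Big)\le d_{j-1}^2.\tag{31}$$

Together with (25) and $R_1\le2d_0$, this gives
$$S_1\le\Big(4+\max\Big\{1,\frac{2\alpha}{2-\alpha}\Big\}\Big)d_0^2\le\frac{10\,d_0^2}{2-\alpha}.$$

(b) The vector $\Delta w_k+K_{k+1}\Delta v_k=\Delta e_k-(\Delta K_k)v_k$ has norm at most $\delta(2R_k+R_{k+1})$. So (27) and (30) give

$$K_{k+1}(R_k^2-R_{k+1}^2)\ge\|\Delta w_k\|^2+(2-\alpha)\|\Delta q_k\|^2-\delta^2(2R_k+R_{k+1})^2.\tag{32}$$

If $R_{k+1}>R_k$, the right side is at least $-9\delta^2R_{k+1}^2\ge-\delta R_{k+1}^2$, which proves (b). Otherwise (b) is trivial.

(c) Summing (32) by parts over $k\ge j$, we find

$$[\Delta w]^2+(2-\alpha)[\Delta q]^2\le K_jR_j^2+(\delta+9\delta^2)S_j.\tag{33}$$

By (2) and (5), $\Delta\tilde x_k=\Delta w_k-v_k$ and $A\Delta\tilde x_k+Bt_k=-\Delta q_k$. Assumption 2 thus gives
$$\|(\Delta\tilde x_k,t_k,0)\|_M^2\le3\chi\|\Delta w_k\|^2+3\chi\|v_k\|^2+3\lambda^2\|\Delta q_k\|^2 .$$
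Since $\Lambda\ge1+\mu$ and $K_j\ge2$, the first two terms on the right of (28) add up to at most $2\Lambda K_jR_j^2+d_{j-1}^2/K_j$. Consequently,

$$S_j\le2\Lambda K_jR_j^2+\frac{d_{j-1}^2}{K_j}+17\chi[v]^2+15\Lambda\big([\Delta w]^2+(2-\alpha)[\Delta q]^2\big).$$

By (31), $[v]^2\le d_{j-1}^2/K_j$. By (12), $15\Lambda(\delta+9\delta^2)\le1/5$. Substituting (33), we arrive at
$$\frac45S_j\le17\Lambda K_jR_j^2+\frac{18\chi\,d_{j-1}^2}{K_j}.$$
This implies (c), because $25\Lambda=1/(4\delta)$. □
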